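# AN INTEGRAL TEST FOR ROOT-$n$ NORMALITY OF KERNEL SLICED INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

We study a corrected kernel estimate of the sliced inverse regression matrix when the response has an arbitrary distribution on a $q$-dimensional cube and the predictor has four moments. Let $\omega_4$ be the $L^4$ modulus of smoothness of the inverse regression curve under the law of the response. If $\int_0^1\omega_4(t)^4t^{-q-1}dt<\infty$, the estimate is asymptotically normal and efficient for every bounded, compactly supported probability kernel and every bandwidth in an explicit nonempty range. The test is exact for classes defined by a bound on $\omega_4$. When the integral of the bound diverges, every estimate fails to be root-$n$ consistent at some fixed law of the class, and no bound on the $L^2$ modulus prevents this.

## 1. Introduction.

A regression with many predictors becomes tractable when a few linear combinations of them carry the information about the response. Li (1991) expressed this by the model

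$$Y=F(\beta_1^{\mathsf T}\mathbf Z,\dots,\beta_k^{\mathsf T}\mathbf Z,\varepsilon),\tag{1.1}$$

where $\mathbf Z\in R^d$, $F$ is unknown and $\varepsilon$ is independent of $\mathbf Z$. His sliced inverse regression (SIR) looks for the directions among the eigenvectors of

$$\Lambda=\operatorname{Cov}(\mathbf R(Y)),\qquad \mathbf R(Y)=\mathbb E(\mathbf Z\mid Y),\tag{1.2}$$

relative to $\Sigma=\operatorname{Cov}(\mathbf Z)$. The difficult part is to estimate $\Lambda$. We do so without assuming (1.1), and we allow $Y$ to have any dimension $q$.

For $q=1$, Hsing and Carroll (1992) and Zhu and Ng (1995) proved asymptotic normality of slicing estimates under conditions on the variation of $\mathbf R$. Hsing (1999) estimated the dimension reduction space for a multivariate response by nearest neighbors. Zhu and Fang (1996) treated a trimmed kernel estimate for $q=1$ and found a normal limit that depends on neither the kernel nor the bandwidth. Besides $\mathbb E|\mathbf Z|^4<\infty$, they assume that the density $f$ of $Y$ and the product $f\mathbf R$ have Lipschitz third derivatives and that $\mathbf R\mathbf R^{\mathsf T}$ is Lipschitz. Their kernel is of order four, their bandwidth lies between $n^{-1/4}$ and $n^{-1/8}$, and their trimming requires a tail condition that excludes correlated normal data.

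The same problem has been studied under the names of nonparametric $R^2$, Sobol' index and expected conditional covariance; see Doksum and Samarov (1995), Da Veiga and Gamboa (2013), Klein and Rochet (2023) and Dette and Han (2026). For general $q$, the strongest efficiency results we know are those of Liu, Mukherjee, Newey and Robins (2017), Newey and Robins (2018) and McClean, Balakrishnan, Kennedy and Wasserman (2024). Applied to $\Lambda$, they require $\mathbf R$ to be Hölder of order $s>q/4$, with $f$ bounded away from zero and infinity. The exponent $q/4$ cannot be lowered [Robins, Tchetgen Tchetgen, Li and van der Vaart (2009)]. The nearest neighbor estimate of Devroye, Györfi, Lugosi and Walk (2018) avoids bounds on $f$, but it is inefficient and its bias is known to be negligible only for $q\le3$. Rough densities with a constant conditional variance are treated by Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026).

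Here we keep the fourth moment condition of Zhu and Fang and determine how much smoothness it calls for. After mapping $Y$ into a cube, we assume nothing about its law, and we ask for no bound on $\mathbf R$ or on the conditional variance. The answer is an integral test on an $L^4$ modulus of smoothness. If the integral converges, a corrected kernel estimate is asymptotically normal and efficient. This covers curves of the critical smoothness $q/4$ that are unbounded and discontinuous. If the integral of a prescribed bound on the modulus diverges, no estimate is root-$n$ consistent throughout the corresponding class. Our estimate is a modification of that of Zhu and Fang, and the theorems are not assertions about their original estimate.

Section 2 describes the estimate and states the results. Section 3 contains the lemmas, and Sections 4 to 6 prove the theorems.

## 2. Main results.

Let $(\mathbf Z_i,Y_i)$, $i=1,\dots,n$, $n\ge3$, be independent copies of $(\mathbf Z,Y)$. A one-to-one transformation of $Y$ does not change $\Lambda$, so we take $Y\in[0,1)^q$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $|Q|$ for the volume of a cube.

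Fix an integer $\ell\ge0$. Let $\Pi$ be the space of polynomials on $R^q$ of total degree at most $\ell$, and let $D=\dim\Pi$. For $r=2,4$ define

$$\omega_r(t)^r=(2t)^{-q}\int_{R^q}\inf_{\mathbf p\in\Pi^d}\mathbb E\big[|\mathbf R(Y)-\mathbf p(Y)|^rI(|Y-x|_\infty\le t)\big]\,dx.\tag{2.1}$$

The Cauchy–Schwarz inequality gives $\omega_2\le\omega_4$. Also, $t^q\omega_4(t)^4$ is nondecreasing in $t$.

Given a kernel $K$ and a bandwidth $h\in(0,1]$, define the symmetric $n\times n$ matrix $\mathbf S$ by

$$\mathbf z^{\mathsf T}(\mathbf I-\mathbf S)\mathbf z=h^{-q}\int\min_{p\in\Pi}\sum_{i=1}^nK\Big(\frac{Y_i-x}{h}\Big)(z_i-p(Y_i))^2\,dx.\tag{2.2}$$

This is the local polynomial analysis of variance matrix of Huang and Chen (2008). For $\ell=0$, the sum $n^{-1}\sum S_{ij}\mathbf Z_i\mathbf Z_j^{\mathsf T}$ equals $\int\hat{\mathbf R}\hat{\mathbf R}^{\mathsf T}\hat f$, where $\hat{\mathbf R}$ and $\hat f$ are the usual kernel estimates. No trimming is involved.

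The diagonal of $\mathbf S$ causes a bias, and simply deleting it would spoil the local reproduction of polynomials. We therefore subtract a matrix $\mathbf T$ with the same diagonal, built from local contrasts.

Put $B=3+4(q+2)\ell^2$. The cubes of *level* $j$ are the $B^{jq}$ half-open cubes of side $B^{-j}$ that partition $[0,1)^q$. Each has $B^q$ children of level $j+1$. Let $J$ be the least $j\ge0$ with $B^{-j}\le h$. We write $i\in Q$ for $Y_i\in Q$, and call $Q$ *occupied* if there is such an $i$. A cube is *full* if its level is less than $J$ and all its children are occupied.

Each full cube receives one *anchor* in each child, as follows. An occupied cube of level $J$ places two tokens on one of its observations. An occupied cube of a coarser level takes over the tokens of its children. If it is full, it spends one token from each child, and the observations carrying these tokens are its anchors. In either case it keeps two unspent tokens and discards the rest. Thus **an observation is an anchor of at most two cubes**. The anchors of a full cube fall into three *classes*, according to the position modulo 3 of the child along the first axis.

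Start with $\mathbf T=\mathbf 0$ and the *balances* $u_i=S_{ii}$. To *record* a pair $(\mathbf a,\mathbf a')$ of vectors in $R^n$ means to add $(\mathbf a\mathbf a'^{\mathsf T}+\mathbf a'\mathbf a^{\mathsf T})/2$ to $\mathbf T$ and to subtract $a_ia_i'$ from each $u_i$. Visit the occupied cubes $Q$ from level $J$ up to level $0$, and use the following rules, in which $\mathbf e_i$ is the $i$th unit vector.

**A.** Suppose $Q$ is not full. While more than $D$ of its observations have positive balance, take $D+1$ of them. Choose $\mathbf a\ne\mathbf 0$ supported on these, with $\sum_ia_ip(Y_i)=0$ for all $p\in\Pi$ and $\max_ia_i^2/u_i=1$. Record $(\mathbf a,\mathbf a)$.

**B.** Suppose $Q$ is full. For each $i\in Q$ with $u_i>0$, take two classes of anchors that do not contain $i$. Let $\mathbf w$ and $\mathbf w'$ be the shortest vectors, supported on the respective classes, with $p(Y_i)=\sum_jw_jp(Y_j)=\sum_jw'_jp(Y_j)$ for all $p\in\Pi$ (see Lemma 3.2). Record $(\sqrt{u_i}(\mathbf e_i-\mathbf w),\sqrt{u_i}(\mathbf e_i-\mathbf w'))$.

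**C.** After level $0$, for each $i$ with $u_i>0$, take distinct $j,j'\ne i$ and record $(\sqrt{u_i}(\mathbf e_i-\mathbf e_j),\sqrt{u_i}(\mathbf e_i-\mathbf e_{j'}))$.

All choices are made by any fixed measurable rule depending only on the $Y_i$'s. Every recorded pair reduces at least one positive balance to zero and makes none negative. Since $T_{ii}+u_i=S_{ii}$ throughout, the symmetric matrix $\mathbf W=\mathbf S-\mathbf T$ has zero diagonal. Our estimate is

$$\Lambda_n=\frac1n\sum_{i\ne j}W_{ij}(\mathbf Z_i-\bar{\mathbf Z})(\mathbf Z_j-\bar{\mathbf Z})^{\mathsf T}.\tag{2.3}$$

Several ingredients are borrowed. Quadratic forms with zero diagonal are used by Kline, Saggio and Sølvsten (2020), and contrasts that annihilate polynomials by Gasser, Sroka and Jennen-Steinmetz (1986). Rule A is the elimination step of Carathéodory's theorem. Rule B uses the device of multiplying residuals from disjoint samples, as in Newey and Robins (2018).

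With $\mu=\mathbb E\mathbf Z$, let

$$\Psi=(\mathbf Z-\mu)(\mathbf R(Y)-\mu)^{\mathsf T}+(\mathbf R(Y)-\mu)(\mathbf Z-\mu)^{\mathsf T}-(\mathbf R(Y)-\mu)(\mathbf R(Y)-\mu)^{\mathsf T}-\Lambda,$$

and let $\Psi_i$ be its value at the $i$th observation. Define $\hat\Psi_i$ by replacing $\mathbf Z_i-\mu$, $\mathbf R(Y_i)-\mu$ and $\Lambda$ with $\mathbf Z_i-\bar{\mathbf Z}$, $\sum_jW_{ij}(\mathbf Z_j-\bar{\mathbf Z})$ and $\Lambda_n$. The operator Vech stacks the lower triangle of a symmetric matrix. The conditions are collected in Remark 2.1.

**Theorem 2.1.** *Under conditions 1 to 4,*

$$\sqrt n(\Lambda_n-\Lambda)=\frac1{\sqrt n}\sum_{i=1}^n\Psi_i+o_p(1)\Rightarrow\mathbf H,\tag{2.4}$$

*where $\operatorname{Vech}(\mathbf H)$ is centered normal with covariance $\operatorname{Cov}(\operatorname{Vech}\Psi)$. This covariance is consistently estimated by $n^{-1}\sum_i\operatorname{Vech}(\hat\Psi_i)\operatorname{Vech}(\hat\Psi_i)^{\mathsf T}$. Under conditions 1 to 3 alone, for all $n\ge3$ and $h\in(0,1]$,*

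$$\mathbb E|\Lambda_n-\Lambda|\le c\big\{\omega_2(h)^2+n^{-1/2}(\mathbb E|\mathbf Z|^4+\Gamma)^{1/2}\big\},\tag{2.5}$$

*where $\Gamma$ is the integral in condition 2 and $c$ depends only on $d,q,\ell$ and $K$.*

The matrix $\Psi$ is the efficient influence function of $\Lambda$ in the nonparametric model [Doksum and Samarov (1995); Dette and Han (2026), Section 2.4]. So (2.4) says that $\Lambda_n$ is efficient.

For the SIR directions, let $\Lambda\beta_k=\lambda_k\Sigma\beta_k$, with $\lambda_1\ge\dots\ge\lambda_d$ and the $\beta_k$ orthonormal relative to $\Sigma$. Define $\hat\lambda_k,\hat\beta_k$ in the same way from $\Lambda_n$ and the sample covariance matrix, with signs such that $\hat\beta_k^{\mathsf T}\Sigma\beta_k\ge0$. Put $\Phi_i=(\mathbf Z_i-\mu)(\mathbf Z_i-\mu)^{\mathsf T}-\Sigma$.

**Theorem 2.2.** *Assume conditions 1 to 4. If $\Sigma$ is nonsingular and $\lambda_k$ is simple, then*

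$$\sqrt n(\hat\lambda_k-\lambda_k)=\frac1{\sqrt n}\sum_i\beta_k^{\mathsf T}(\Psi_i-\lambda_k\Phi_i)\beta_k+o_p(1),$$

$$\sqrt n(\hat\beta_k-\beta_k)=\frac1{\sqrt n}\sum_i\Big\{\sum_{l\ne k}\frac{\beta_l^{\mathsf T}(\Psi_i-\lambda_k\Phi_i)\beta_k}{\lambda_k-\lambda_l}\beta_l-\frac{\beta_k^{\mathsf T}\Phi_i\beta_k}{2}\beta_k\Big\}+o_p(1).$$

*In particular, both are asymptotically normal.*

The next result shows in what sense condition 2 is exact. For a positive nondecreasing function $\Omega$ on $(0,1]$, let $\mathcal P(\Omega)$ consist of all laws of $(\mathbf Z,Y)$ with $\mathbb E|\mathbf Z|^4\le1$ and $\omega_4\le\Omega$ on $(0,1]$.

**Theorem 2.3.** (a) *Suppose that $\int_0^1\Omega(t)^4t^{-q-1}dt<\infty$ and that condition 3 holds. There are bandwidths, depending only on $\Omega$ and $q$, for which (2.4) holds at every law in $\mathcal P(\Omega)$ and $\sup_{\mathcal P(\Omega)}\mathbb E|\Lambda_n-\Lambda|=O(n^{-1/2})$.*

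(b) *Suppose that the integral diverges. For every sequence of estimates $\tilde\Lambda_n$ there is a law in $\mathcal P(\Omega)$ under which*

$$\limsup_{n\to\infty}P\big(\sqrt n\,|\tilde\Lambda_n-\Lambda|>M\big)\ge\tfrac14\qquad\text{for every }M.\tag{2.6}$$

*Given any positive nondecreasing $\Omega_0$, this law can be chosen to satisfy $\omega_2\le\Omega_0$ on $(0,1]$ as well. Moreover, $Y$ can be given a bounded density that does not depend on $\tilde\Lambda_n$.*

For example, take $\Omega(t)=t^{q/4}\{\log(e/t)\}^{-a}$ with $a\ge0$. Efficient estimation is possible if $a>1/4$, while even root-$n$ consistency is impossible if $a\le1/4$.

**Remark 2.1.** The conditions are as follows.

1. $\mathbb E|\mathbf Z|^4<\infty$.
2. $\Gamma=\int_0^1\omega_4(t)^4t^{-q-1}dt<\infty$.
3. $K$ is bounded, measurable and nonnegative, vanishes outside $[-1,1]^q$, and has integral one.
4. $h=h_n\in(0,1]$ satisfies $nh^q\to\infty$ and $n\,\omega_2(h)^4\to0$.

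Conditions 1 and 2 imply that bandwidths satisfying condition 4 exist; see Section 6.

**Remark 2.2.** If $Y$ has a bounded density and $\ell\ge\lfloor q/4\rfloor$, condition 2 holds whenever $\mathbf R$ extends to an element of the Besov space $B^{q/4}_{4,4}(R^q)$. This follows from the description of that space by local polynomial approximation [Triebel (1992), Section 3.5]. The space contains unbounded functions. If instead $\mathbf R$ is Hölder of order $s\in(q/4,\ell+1]$, Taylor's formula gives $\omega_4(t)=O(t^s)$ for every law of $Y$. Condition 4 then holds for $n^{-1/q}\ll h\ll n^{-1/(4s)}$. For $q=1$ and $s=4$ this range is $n^{-1}\ll h\ll n^{-1/16}$.

For an unbounded response $Y^0$, take $Y=1/2+\pi^{-1}\arctan Y^0$ coordinatewise. Suppose $Y^0$ has all moments, and that $\mathbb E(\mathbf Z\mid Y^0=\cdot)$ and its derivatives up to order $\ell+1>q/4$ grow at most polynomially. Then $\mathbf R$ and the same derivatives of $\mathbf R$ are $O(\delta^{-a})$ for some $a$, where $\delta$ is the distance to the boundary of the cube. In (2.1), use the Taylor polynomial when $x$ is in the cube and $\delta(x)\ge2t$, and use $\mathbf p=\mathbf 0$ otherwise. The error is $O(t^{\ell+1}\delta(Y)^{-a-\ell-1})$, and $1/\delta(Y)$ has all moments. Hence $\omega_4(t)=O(t^{\ell+1})$, and normal data are covered.

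**Remark 2.3.** Zhu and Fang (1996) trim at a level $b\sim n^{-c_2}$, where necessarily $c_2<1/10$. They assume that $\mathbb E[|\mathbf R(Y)|^2I(f(Y)\le b)]=o(n^{-1/2})$. For correlated normal data this expectation is at least of order $b$, so the assumption fails. When $Y$ is bounded and $\mathbf R$ is continuous, their Lipschitz condition makes $\mathbf R$ Hölder of order $1/2$, which implies our condition 2. For unbounded $Y$, condition 2 depends on the transformation, and we do not claim that it follows from their conditions.

Their limit covariance is printed as that of $(\mathbf Z\mathbf R^{\mathsf T}+\mathbf R\mathbf Z^{\mathsf T})/2$, which differs from ours. The $U$-statistic projections in their (4.9) and (4.13) lack a factor 2. With this factor restored, their expansion also gives $\Psi$.

**Remark 2.4.** The necessity in Theorem 2.3 concerns the classes $\mathcal P(\Omega)$, and other structure can substitute for condition 2. For instance, let $q=1$. Then (2.4) remains true if condition 2 is replaced by $\sum_{i=1}^N|\mathbf R(y_i)-\mathbf R(y_{i-1})|=O(N^{1/4})$, uniformly over $y_0\le\dots\le y_N$. This is a condition of the kind used for slicing estimates, and it allows jumps. The proof is at the end of Section 3.

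## 3. Some lemmas.

The letter $c$ denotes constants that depend only on $d,q,\ell$ and $K$. Condition 3 is assumed throughout. Lemmas 3.1 to 3.4 are deterministic and hold for every configuration of $Y_1,\dots,Y_n$, with or without ties.

**Lemma 3.1.** *The matrices $\mathbf S$ and $\mathbf I-\mathbf S$ are nonnegative definite, and $\mathbf S\mathbf 1=\mathbf 1$. For each cube $Q$ of level $J$ we have $\sum_{i\in Q}S_{ii}\le c$. Consequently $\operatorname{tr}\mathbf S\le ch^{-q}$.*

*Proof.* Let $\mathbf K_x$ be diagonal with entries $K((Y_i-x)/h)$. Let $\mathbf P_x$ be the orthogonal projection onto the space of vectors $\mathbf K_x^{1/2}(p(Y_1),\dots,p(Y_n))^{\mathsf T}$, $p\in\Pi$. The minimum in (2.2) is $\mathbf z^{\mathsf T}\mathbf K_x^{1/2}(\mathbf I-\mathbf P_x)\mathbf K_x^{1/2}\mathbf z$, and $h^{-q}\int\mathbf K_x\,dx=\mathbf I$. Therefore

$$\mathbf S=h^{-q}\int\mathbf K_x^{1/2}\mathbf P_x\mathbf K_x^{1/2}\,dx.$$

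Both matrices are thus nonnegative definite. Since (2.2) vanishes at $\mathbf z=\mathbf 1$, we get $\mathbf S\mathbf 1=\mathbf 1$. The sum $\sum_{i\in Q}(\mathbf K_x)_{ii}(\mathbf P_x)_{ii}$ is at most $D\sup K$, and it vanishes unless $x$ lies in a fixed cube of side $3h$. Finally, there are at most $(B/h)^q$ cubes of level $J$. □

The next lemma is the norming set argument of Jetter, Stöckler and Ward (1999).

**Lemma 3.2.** *The vectors in rule B exist and satisfy $|\mathbf w|,|\mathbf w'|\le2$.*

*Proof.* Rescale $Q$ to the unit cube and fix a class. Every $y$ in the closed cube is within $\ell_1$ distance $(q+2)/B$ of an anchor $y'$ of that class. Markov's inequality for polynomials bounds each partial derivative of $p\in\Pi$ by $2\ell^2\sup_Q|p|$. Hence $|p(y)-p(y')|\le\frac12\sup_Q|p|$, and $\sup_Q|p|$ is at most twice the maximum of $|p|$ over the class.

The map from the values of $p$ on the class to $p(Y_i)$ is therefore well defined and has norm at most 2 for the maximum norm. By the Hahn–Banach theorem it is represented by a vector with $\ell_1$ norm at most 2. The shortest representing vector then has Euclidean norm at most 2. □

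Call a cube *active* if a pair is recorded there. Let $m_{iQ}$ be the sum of $a_i^2+a_i'^2$ over the pairs recorded at $Q$. We use the additional symbol $Q=*$ for rule C.

**Lemma 3.3.** *With $*$ included in* (a) *and* (b):

(a) *$\sum_im_{iQ}\le c$ for every $Q$, and $\sum_{i,Q}m_{iQ}\le10\operatorname{tr}\mathbf S$;*

(b) *$\sum_Qm_{iQ}\le c$ for every $i$;*

(c) *the volumes of the active cubes, over all levels, sum to at most $c$.*

*Proof.* (a) Recording a pair lowers the total balance by $\mathbf a^{\mathsf T}\mathbf a'$. By Lemma 3.2, all three rules satisfy $|\mathbf a|^2+|\mathbf a'|^2\le10\,\mathbf a^{\mathsf T}\mathbf a'$. This gives the second assertion.

For the first, it suffices to bound the balance present when $Q$ is reached. At level $J$ use Lemma 3.1. After any cube has been visited, at most $D$ of its observations have positive balance, and every balance is at most 1. So the balance present is at most $DB^q$ at a coarser cube, and at most $D$ at $*$.

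(b) In rule A, and when $i$ is the observation being settled in rule B or C, we have $a_i=a_i'$. These pairs contribute at most $2S_{ii}\le2$ in all. Any other contribution comes from $*$ or from one of the at most two cubes of which $i$ is an anchor. Each of these is bounded by (a).

(c) The cubes of level $J$ have total volume 1. An occupied cube of a coarser level that is not full has an empty child. Empty cubes with occupied parents are pairwise disjoint, because if one were strictly inside another, its parent would be empty. Hence the occupied cubes that are not full have total volume at most $1+B^q$.

No positive balance is left in a full cube after it is visited. So a full cube can be active only if it is the parent of an occupied cube that is not full. Such parents have total volume at most $B^q(1+B^q)$. □

Part (c) is a packing bound of Carleson type, and it is the purpose of rule B. Rule A alone would give a bound of order $J$, which loses a logarithm at the critical smoothness.

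For $\mathbf z\in R^n$ define

$$G(\mathbf z)=\sum_{\text{recorded pairs}}\big\{(\mathbf a^{\mathsf T}\mathbf z)^2+(\mathbf a'^{\mathsf T}\mathbf z)^2\big\},\qquad\mathcal E(\mathbf z)=\mathbf z^{\mathsf T}(\mathbf I-\mathbf S)\mathbf z+G(\mathbf z).$$

**Lemma 3.4.** *We have $\mathbf W\mathbf 1=\mathbf 1$, $\|\mathbf W\|\le c$ and $\operatorname{tr}\mathbf W^2\le ch^{-q}$. For all $\mathbf z,\mathbf z'$,*

$$|\mathbf z^{\mathsf T}(\mathbf I-\mathbf W)\mathbf z'|\le\{\mathcal E(\mathbf z)\mathcal E(\mathbf z')\}^{1/2},\qquad|(\mathbf I-\mathbf W)\mathbf z|^2\le c\,\mathcal E(\mathbf z).\tag{3.1}$$

*For any choice of polynomials $p_Q\in\Pi$,*

$$G(\mathbf z)\le c\max_iz_i^2+c\sum_{Q\text{ active}}\max_{i\in Q}(z_i-p_Q(Y_i))^2.\tag{3.2}$$

*Proof.* All recorded vectors are orthogonal to $\mathbf 1$, so $\mathbf W\mathbf 1=\mathbf 1$. Each has at most $c$ nonzero entries. Those recorded at a cube $Q$ are supported in $Q$ and annihilate $\Pi$. Putting $p_*=0$, the Cauchy–Schwarz inequality gives

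$$G(\mathbf z)\le c\sum_Q\sum_im_{iQ}(z_i-p_Q(Y_i))^2.$$

With Lemma 3.3(a) this proves (3.2). Taking all $p_Q=0$ and using Lemma 3.3(b), we also get $G(\mathbf z)\le c|\mathbf z|^2$, and hence $\mathcal E(\mathbf z)\le c|\mathbf z|^2$.

By the Cauchy–Schwarz inequality again, $|\mathbf z^{\mathsf T}\mathbf T\mathbf z'|\le\{G(\mathbf z)G(\mathbf z')\}^{1/2}$. Thus $\|\mathbf T\|\le c$ and $\|\mathbf W\|\le c$. Since $\mathbf I-\mathbf W=(\mathbf I-\mathbf S)+\mathbf T$, the first part of (3.1) follows. The second part follows by maximizing over $|\mathbf z'|=1$.

Finally, $\operatorname{tr}\mathbf S^2\le\operatorname{tr}\mathbf S$, and by Lemma 3.3(a),

$$\operatorname{tr}\mathbf T^2=\sum_{\text{recorded pairs}}\mathbf a^{\mathsf T}\mathbf T\mathbf a'\le c\sum_{\text{recorded pairs}}|\mathbf a||\mathbf a'|\le c\operatorname{tr}\mathbf S.$$

Now apply Lemma 3.1. □

We shall use an elementary fact about i.i.d. variables $\xi_i\ge0$ with $\mathbb E\xi_1^2<\infty$. For every $\tau\ge0$,

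$$\mathbb E\max_{i\le n}\xi_i\le\big\{\tau+n\,\mathbb E[\xi_1^2I(\xi_1^2>\tau)]\big\}^{1/2}.\tag{3.3}$$

The left side is therefore at most $(n\mathbb E\xi_1^2)^{1/2}$, and it is also $o(\sqrt n)$.

**Lemma 3.5.** *Assume conditions 1 to 3. Let $\rho=(R_k(Y_1),\dots,R_k(Y_n))^{\mathsf T}$, where $R_k$ is a coordinate of $\mathbf R$. Then*

$$\mathbb E\,\rho^{\mathsf T}(\mathbf I-\mathbf S)\rho\le cn\,\omega_2(h)^2,\qquad\mathbb E\,G(\rho)\le c\sqrt n\,(\mathbb E|\mathbf Z|^4+\Gamma)^{1/2}.$$

*Moreover, $\mathbb E\,G(\rho)=o(\sqrt n)$ uniformly in $h$.*

*Proof.* The first bound follows from (2.2), because the expectation of a minimum is at most the infimum of the expectations.

For each cube $Q$, let $p_Q\in\Pi$ minimize $\mathbb E[(R_k(Y)-p(Y))^4I(Y\in Q)]$, and call the minimum $e_Q$. If $Q$ has side $t$ and $x\in Q$, then the window $\{y:|y-x|_\infty\le t\}$ contains $Q$. So the $e_Q$ of level $j$ sum to at most $2^q\omega_4(B^{-j})^4$. Since $t^q\omega_4(t)^4$ is nondecreasing, for $j\ge1$ we have

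$$B^{jq}\omega_4(B^{-j})^4\le c\int_{B^{-j}}^{B^{-j+1}}\omega_4(t)^4t^{-q-1}dt.$$

Fix $j_0\ge0$ and put $\Delta_{iQ}=\rho_i-p_Q(Y_i)$. By the Cauchy–Schwarz inequality and Lemma 3.3(c), the cubes of level greater than $j_0$ contribute to (3.2) at most

$$c\Big(\sum_{Q\text{ active}}|Q|\Big)^{1/2}\Big(\sum_{\text{level}(Q)>j_0}\frac1{|Q|}\sum_{i\in Q}\Delta_{iQ}^4\Big)^{1/2}\le c\Big(\sum_{\text{level}(Q)>j_0}\frac1{|Q|}\sum_{i\in Q}\Delta_{iQ}^4\Big)^{1/2}.$$

Taking expectations and using Jensen's inequality,

$$\mathbb E\,G(\rho)\le c\,\mathbb E\max_i\rho_i^2+c\sum_{\text{level}(Q)\le j_0}\mathbb E\max_i\{\Delta_{iQ}^2I(Y_i\in Q)\}+c\Big(n\int_0^{B^{-j_0}}\frac{\omega_4(t)^4}{t^{q+1}}dt\Big)^{1/2}.$$

The right side does not involve $h$. Take $j_0=0$, and apply (3.3) together with $e_Q\le\mathbb E|\mathbf Z|^4$, to obtain the second bound. For fixed $j_0$, the finitely many expected maxima are $o(\sqrt n)$ by (3.3). Letting $n\to\infty$ and then $j_0\to\infty$ proves the last assertion. □

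In the proof of (2.4), condition 2 is used only through $\mathbb E\,G(\rho)=o(\sqrt n)$. Under the assumption of Remark 2.4, $\mathbf R$ is bounded and its oscillations over the intervals of level $j$ sum to $O(B^{j/4})$. With constant $p_Q$, (3.2) then gives $G(\rho)=O(\sum_{j\le J}B^{j/2})=O(h^{-1/2})=o(\sqrt n)$. This proves that remark.

## 4. Proof of Theorem 2.1.

Adding a constant to $\mathbf Z$ changes none of $\Lambda_n$, $\Lambda$, $\Psi$ and $\omega_r$. Centering multiplies $\mathbb E|\mathbf Z|^4$ by at most 16. We may therefore assume $\mu=\mathbf 0$. Since $\mathbf W\mathbf 1=\mathbf 1$,

$$\Lambda_n=\frac1n\sum_{i,j}W_{ij}\mathbf Z_i\mathbf Z_j^{\mathsf T}-\bar{\mathbf Z}\bar{\mathbf Z}^{\mathsf T},\qquad\mathbb E|\bar{\mathbf Z}\bar{\mathbf Z}^{\mathsf T}|=\frac{\mathbb E|\mathbf Z|^2}n.$$

Fix an entry $(k,l)$. Let $\rho,\rho'\in R^n$ hold the $k$th and $l$th coordinates of the $\mathbf R(Y_i)$, and let $\epsilon,\epsilon'$ hold those of the $\mathbf Z_i-\mathbf R(Y_i)$. Given $\mathcal Y=(Y_1,\dots,Y_n)$, the matrix $\mathbf W$ is fixed, and the pairs $(\epsilon_i,\epsilon_i')$ are independent with mean zero. Put

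$$\nu_i=\mathbb E\big(|\mathbf Z_i-\mathbf R(Y_i)|^4\mid Y_i\big),\qquad\kappa_i=\sum_jW_{ij}^2.$$

The $\nu_i$ are i.i.d. with $\mathbb E\nu_1\le16\mathbb E|\mathbf Z|^4$. Lemma 3.4 gives $\kappa_i\le c$ and $\sum_i\kappa_i\le ch^{-q}$. Expanding the quadratic form,

$$(\rho+\epsilon)^{\mathsf T}\mathbf W(\rho'+\epsilon')=\sum_i(\Psi_i+\Lambda)_{kl}-L_1-L_2+L_3,\tag{4.1}$$

where

$$L_1=\rho^{\mathsf T}(\mathbf I-\mathbf W)\rho',\qquad L_2=\epsilon^{\mathsf T}(\mathbf I-\mathbf W)\rho'+\epsilon'^{\mathsf T}(\mathbf I-\mathbf W)\rho,\qquad L_3=\epsilon^{\mathsf T}\mathbf W\epsilon'.$$

*Step 1. The terms $L_1$ and $L_2$.* By (3.1), $|L_1|\le\mathcal E(\rho)+\mathcal E(\rho')$ and

$$\mathbb E(L_2^2\mid\mathcal Y)\le c\max_i\nu_i^{1/2}\,\{\mathcal E(\rho)+\mathcal E(\rho')\}.$$

Therefore

$$\mathbb E|L_1|+\mathbb E|L_2|\le c\big\{\mathbb E\,\mathcal E(\rho)+\mathbb E\,\mathcal E(\rho')+\mathbb E\max_i\nu_i^{1/2}\big\}.\tag{4.2}$$

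Under condition 4 this is $o(\sqrt n)$, by Lemma 3.5 and (3.3).

*Step 2. The term $L_3$.* Since $\mathbf W$ is symmetric with zero diagonal,

$$\mathbb E(L_3^2\mid\mathcal Y)\le2\sum_{i\ne j}W_{ij}^2\nu_i^{1/2}\nu_j^{1/2}\le2\sum_i\kappa_i\nu_i.$$

For every $\tau\ge0$,

$$\mathbb E\sum_i\kappa_i\nu_i\le c\tau h^{-q}+cn\,\mathbb E[\nu_1I(\nu_1>\tau)].\tag{4.3}$$

When $nh^q\to\infty$, the left side is $o(n)$: divide by $n$, let $n\to\infty$, and then let $\tau\to\infty$. Hence $\mathbb E|L_3|=o(\sqrt n)$.

*Step 3. The limit and the risk bound.* The $\Psi_i$ are i.i.d. and centered, with $\mathbb E|\Psi|^2\le c\,\mathbb E|\mathbf Z|^4$. Equation (4.1), Steps 1 and 2 and the central limit theorem give (2.4). For (2.5), insert the explicit bounds of Lemma 3.5 and (3.3) into (4.2), and take $\tau=0$ in (4.3).

*Step 4. The covariance estimate.* The $k$th coordinates of the errors $\sum_jW_{ij}(\mathbf Z_j-\bar{\mathbf Z})-\mathbf R(Y_i)$ form the vector

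$$-(\mathbf I-\mathbf W)\rho+\mathbf W\epsilon-\bar Z_k\mathbf 1.$$

We show that the sum of the fourth powers of its entries is $o_p(n)$. For the first part this sum is at most $|(\mathbf I-\mathbf W)\rho|^4\le c\,\mathcal E(\rho)^2=o_p(n)$. For the last part it is $n\bar Z_k^4=o_p(n)$. For the middle part,

$$\mathbb E\Big(\sum_i(\mathbf W\epsilon)_i^4\,\Big|\,\mathcal Y\Big)\le\sum_i\Big\{\sum_jW_{ij}^4\nu_j+3\Big(\sum_jW_{ij}^2\nu_j^{1/2}\Big)^2\Big\}\le c\sum_j\kappa_j\nu_j,$$

which is $o_p(n)$ by (4.3).

The Cauchy–Schwarz inequality, condition 1 and the consistency of $\bar{\mathbf Z}$ and $\Lambda_n$ now give $n^{-1}\sum_i|\hat\Psi_i-\Psi_i|^2=o_p(1)$. The law of large numbers for the $\Psi_i$ completes the proof. □

## 5. Proof of Theorem 2.2.

The sample covariance matrix equals $\Sigma+n^{-1}\sum_i\Phi_i+O_p(n^{-1})$. Differentiate the equations $(\Lambda-\lambda\Sigma)\beta=\mathbf 0$ and $\beta^{\mathsf T}\Sigma\beta=1$ at $(\lambda_k,\beta_k)$ in a symmetric direction $(\dot\Lambda,\dot\Sigma)$. This gives

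$$(\Lambda-\lambda_k\Sigma)\dot\beta=\dot\lambda\Sigma\beta_k-(\dot\Lambda-\lambda_k\dot\Sigma)\beta_k,\qquad2\beta_k^{\mathsf T}\Sigma\dot\beta=-\beta_k^{\mathsf T}\dot\Sigma\beta_k.$$

Multiplying the first equation by $\beta_k^{\mathsf T}$, and then by $\beta_l^{\mathsf T}$ for $l\ne k$, yields

$$\dot\lambda=\beta_k^{\mathsf T}(\dot\Lambda-\lambda_k\dot\Sigma)\beta_k,\qquad\beta_l^{\mathsf T}\Sigma\dot\beta=\frac{\beta_l^{\mathsf T}(\dot\Lambda-\lambda_k\dot\Sigma)\beta_k}{\lambda_k-\lambda_l}.$$

Together with the second equation, these determine $(\dot\lambda,\dot\beta)$ uniquely, since $\dot\beta=\sum_l(\beta_l^{\mathsf T}\Sigma\dot\beta)\beta_l$. By the implicit function theorem and the continuity of the ordered eigenvalues, the $k$th eigenpair is a smooth function of the two matrices near $(\Lambda,\Sigma)$, with this derivative. The delta method and (2.4) give both expansions. □

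## 6. Proof of Theorem 2.3.

*Part* (a). The function $t^q\Omega(t)^4$ is nondecreasing, so

$$t^{-q}\Omega(t)^4\le c\int_t^{2t}\Omega(u)^4u^{-q-1}du\to0\qquad\text{as }t\to0.$$

Put

$$\eta_n=n^{-1/2}+\sup\{t^{-q}\Omega(t)^4:t^q\le n^{-1/2}\},\qquad h^q=n^{-1}\eta_n^{-1/2}.$$

Then $\eta_n\to0$ and $h^q\le n^{-3/4}$. Hence $nh^q\to\infty$ and $n\Omega(h)^4\le\eta_n^{1/2}\to0$. Since $\omega_2\le\omega_4\le\Omega$, both assertions follow from Theorem 2.1. The same argument with $\omega_4$ in place of $\Omega$ gives the bandwidths promised in Remark 2.1.

*Part* (b). We may take $d=1$, since further coordinates of $\mathbf Z$ can be set to zero. We compare a law with a random sign mixture, in the manner of Bickel and Ritov (1988) and Robins et al. (2009). Here each perturbation is spread over cubes of many different sizes. The cubes in this part are dyadic.

*Step 1. Families of cubes.* For $j\ge0$ let

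$$\alpha_j=\min\{\Omega(2^{-j-4})^4,\,2^{-jq}\},\qquad\gamma_j=\alpha_j-\alpha_{j+1}\ge0.$$

Divergence of the integral implies $\sum_j2^{jq}\Omega(2^{-j-4})^4=\infty$, and hence $\sum_j2^{jq}\alpha_j=\infty$. Since $\alpha_j=\sum_{i\ge j}\gamma_i$, it follows that

$$\sum_j2^{jq}\gamma_j=\infty.\tag{6.1}$$

For $m\ge0$, the cubes $U_m=[2^{-m-1},2^{-m})\times[0,2^{-m-1})^{q-1}$ are disjoint. Their volumes $v_m$ satisfy $\sum_{m\ge1}v_m\le1/2$. For $m\ge1$ put $A_m=4m^2v_m^{-3/2}$. We partition $U_m$ into a finite family $\mathcal F_m$ of dyadic cubes such that:

(i) $A_m^2|Q|\le1$ for every $Q\in\mathcal F_m$;

(ii) at most $4^{jq}\gamma_j/A_m^2$ members of $\mathcal F_m$ have side $2^{-j}$;

(iii) no side length occurs in two different families.

To do so, start at a side that is smaller than that of $U_m$, smaller than all sides used before, and small enough for (i). At each successive $j$, take $\lfloor4^{jq}\gamma_j/A_m^2\rfloor$ uncovered cubes of side $2^{-j}$ in $U_m$, or all of them if fewer remain. The volume allowed at stage $j$ is at least $2^{jq}\gamma_j/A_m^2-2^{-jq}$. By (6.1), $U_m$ is covered after finitely many stages.

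*Step 2. The laws.* Let $s_m$ be the smallest side in $\mathcal F_m$. Choose $n_1<n_2<\cdots$ so large that

$$p_m=\frac1{n_mA_mv_m^{1/2}}\le s_m^q,\qquad\delta_m=\frac{2m}{\sqrt{n_m}}\le2^{-m}\Omega_0(s_m/16)^2.$$

Inside each $Q\in\mathcal F_m$, let $Q^-$ and $Q^+$ be the subcubes that become $[1/8,3/8]^q$ and $[5/8,7/8]^q$ when $Q$ is rescaled to the unit cube. Give each of them mass $p_m/2$, spread uniformly. These masses total at most $1/2$. Spread the remaining mass uniformly over $U_0$. This defines a density for $Y$ that is bounded by $4^q$.

Let $\xi$ consist of numbers $\zeta_m\in\{0,1\}$ and signs $\iota_Q\in\{-1,1\}$. For $Q\in\mathcal F_m$ put

$$\sigma_Q=(|Q|/p_m)^{1/4},\qquad\theta_Q=(A_m^2|Q|)^{1/4}\le1.$$

Under $P_\xi$, let $Z=0$ when $Y\in U_0$. When $Y\in Q^\pm$, let $Z$ take the values $\sigma_Q$ and $-\sigma_Q$, with conditional mean $\pm\zeta_m\iota_Q\theta_Q\sigma_Q$. Then $\mathbb EZ=0$ and $\mathbb EZ^4=\sum_Q|Q|\le1/2$. Moreover,

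$$p_m(\theta_Q\sigma_Q)^4=A_m^2|Q|^2,\qquad\sum_{Q\in\mathcal F_m}p_m(\theta_Q\sigma_Q)^2=A_mv_mp_m^{1/2}=\delta_m.\tag{6.2}$$

In particular, $\Lambda=\sum_m\zeta_m\delta_m$.

*Step 3. The moduli.* Fix $t\in(0,1]$, and call $Q$ *small* if its side is at most $16t$. Suppose a window $\{y:|y-x|_\infty\le t\}$ meets $Q^+$ or $Q^-$, where $Q$ is not small. Then the window lies in $Q$ and meets only one of the two subcubes, so a constant fits $R$ exactly there. In every other window use the zero polynomial. Fubini's theorem gives

$$\omega_r(t)^r\le\sum_m\ \sum_{Q\in\mathcal F_m\text{ small}}p_m(\theta_Q\sigma_Q)^r.$$

Let $j$ be the least nonnegative integer with $2^{-j}\le16t$. By (6.2), (ii) and (iii),

$$\omega_4(t)^4\le\sum_{i\ge j}\gamma_i=\alpha_j\le\Omega(t)^4.$$

By (6.2) again,

$$\omega_2(t)^2\le\sum_{m:\,s_m\le16t}\delta_m\le\Omega_0(t)^2.$$

So every $P_\xi$ belongs to $\mathcal P(\Omega)$ and satisfies $\omega_2\le\Omega_0$.

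*Step 4. Testing.* Make all components of $\xi$ independent and uniform. Fix $m$, and condition on every component except $\zeta_m$ and the signs $\iota_Q$, $Q\in\mathcal F_m$. Let $P_0$ be the law of one observation when $\zeta_m=0$. When $\zeta_m=1$, the likelihood ratio of one observation relative to $P_0$ is

$$L_\iota=1+\sum_{Q\in\mathcal F_m}\iota_Q\theta_Q\{I(Y\in Q^+)-I(Y\in Q^-)\}\operatorname{sgn}Z.$$

Hence $\mathbb E_0L_\iota L_{\iota'}=1+p_m\sum_Q\iota_Q\iota_Q'\theta_Q^2\ge0$. Consider samples of size $n_m$, and let $\chi^2$ be the chi-square divergence of the mixture over the signs from $P_0^{n_m}$. With $\iota'$ an independent copy of $\iota$,

$$1+\chi^2=\mathbb E\Big(1+p_m\sum_Q\iota_Q\iota_Q'\theta_Q^2\Big)^{n_m}\le\prod_Q\cosh(n_mp_m\theta_Q^2)\le\exp\big(\tfrac12n_m^2p_m^2A_m^2v_m\big)=e^{1/2}.$$

The total variation distance is therefore at most $\frac12(e^{1/2}-1)^{1/2}<\frac12$. The values of $\Lambda$ under the two hypotheses differ by $\delta_m=2m/\sqrt{n_m}$. It follows that the average over $\xi$ of

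$$g_m(\xi)=P_\xi\big(\sqrt{n_m}\,|\tilde\Lambda_{n_m}-\Lambda|\ge m\big)$$

is at least $1/4$ for every $m$.

Since $0\le g_m\le1$, Fatou's lemma applied to $1-g_m$ shows that $\limsup_mg_m(\xi)$ also has average at least $1/4$. Thus some fixed $\xi$ satisfies $\limsup_mg_m(\xi)\ge1/4$, and (2.6) holds under $P_\xi$. □

## REFERENCES

ARONOW, P. M. and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

BICKEL, P. J. and RITOV, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

DA VEIGA, S. and GAMBOA, F. (2013). Efficient estimation of sensitivity indices. *J. Nonparametr. Stat.* **25** 573–595.

DETTE, H. and HAN, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.

DEVROYE, L., GYÖRFI, L., LUGOSI, G. and WALK, H. (2018). A nearest neighbor estimate of the residual variance. *Electron. J. Stat.* **12** 1752–1778.

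DOBRIBAN, E., MUKHERJEE, R., ROBINS, J. M. and WANG, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

DOKSUM, K. and SAMAROV, A. (1995). Nonparametric estimation of global functionals and a measure of the explanatory power of covariates in regression. *Ann. Statist.* **23** 1443–1473.

GASSER, T., SROKA, L. and JENNEN-STEINMETZ, C. (1986). Residual variance and residual pattern in nonlinear regression. *Biometrika* **73** 625–633.

HSING, T. (1999). Nearest neighbor inverse regression. *Ann. Statist.* **27** 697–731.

HSING, T. and CARROLL, R. J. (1992). An asymptotic theory for sliced inverse regression. *Ann. Statist.* **20** 1040–1061.

HUANG, L.-S. and CHEN, J. (2008). Analysis of variance, coefficient of determination and $F$-test for local polynomial regression. *Ann. Statist.* **36** 2085–2109.

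JETTER, K., STÖCKLER, J. and WARD, J. D. (1999). Error estimates for scattered data interpolation on spheres. *Math. Comp.* **68** 733–747.

KLEIN, T. and ROCHET, P. (2023). Efficiency of the averaged rank-based estimator for first order Sobol index inference. arXiv:2306.05842.

KLINE, P., SAGGIO, R. and SØLVSTEN, M. (2020). Leave-out estimation of variance components. *Econometrica* **88** 1859–1898.

LI, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Amer. Statist. Assoc.* **86** 316–342.

LIU, L., MUKHERJEE, R., NEWEY, W. K. and ROBINS, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

MCCLEAN, A., BALAKRISHNAN, S., KENNEDY, E. H. and WASSERMAN, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

NEWEY, W. K. and ROBINS, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

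ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. and VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

TRIEBEL, H. (1992). *Theory of Function Spaces II*. Birkhäuser, Basel.

ZHU, L. X. and FANG, K. T. (1996). Asymptotics for kernel estimate of sliced inverse regression. *Ann. Statist.* **24** 1053–1068.

ZHU, L. X. and NG, K. W. (1995). Asymptotics of sliced inverse regression. *Statist. Sinica* **5** 727–736.
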